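\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{The price of a linear term:\\ A log-squared lower bound for polyhedral composite minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth strongly convex function composed with a linear map is restricted strongly convex on every polyhedron. It can therefore be minimized in $O(\sqrt\kappa\log\frac1\varepsilon)$ first-order steps, where the condition number $\kappa$ comes from Hoffman's bound. If a linear term or a polyhedral regularizer is added, convergence remains linear, but $\kappa$ no longer controls the known rates. We prove that this loss is unavoidable. Every deterministic method based on gradients and proximal mappings needs $\Omega(\frac{\sqrt\kappa}{\log\kappa}\log^2\frac1\varepsilon)$ oracle calls on this class, and $O(\sqrt\kappa\log^2\frac1\varepsilon)$ calls suffice. Hence the best uniform rate is root-exponential. If the quadratic growth constant $\tau$ is also prescribed, the complexity at high accuracy is $\sqrt\kappa\log\frac1\tau\log\frac1\varepsilon$, again up to the factor $\log\kappa$. The lower bound treats proximal step sizes as the poles of a rational function and applies Hadamard's three-circle theorem. For methods with bounded projections, it already holds for least squares plus a linear term over a polytope.
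\end{abstract}

\textbf{Keywords:} restricted strong convexity, quadratic growth, Hoffman's bound, oracle complexity, rational approximation

\section{Introduction}
Restricted strong convexity (RSC), the global error bound (GEB) and quadratic growth (QG) are the usual substitutes for strong convexity in proofs of linear convergence. Zhang \cite{zhang} showed that they are equivalent, also when the gradient is replaced by the proximal gradient mapping; see also \cite{dl}. Their best known source of examples is
\begin{equation}\label{prob}
\Min_x\ \varphi(x):=g(Ex)+h(x),
\end{equation}
where $g$ is smooth and strongly convex and $h$ is convex and polyhedral. This class contains the Lasso and the dual of the support vector machine.

If $h$ is the indicator of a polyhedron, the three properties hold with constants determined by the moduli of $g$ and by Hoffman's bound \cite[Theorem 4]{zhang}, \cite{nng}. Restarted acceleration then needs $O(\sqrt\kappa\log\frac1\varepsilon)$ steps, where $\kappa$ is the resulting condition number. As the remark following that theorem points out, this clean statement requires leaving out the linear term $q^Tx$. With a linear term, or with a general polyhedral $h$, convergence is still linear \cite{lt,ty}. However, the known constants then involve $q$, together with a sublevel set \cite{wl} or the size of the feasible set \cite{bs}. Some such dependence is inherent in RSC, GEB and QG. For small $\epsilon>0$, the function $\frac12x_1^2+\epsilon x_2$ on $[0,1]^2$ has $\kappa=1$ and growth constant $\tau=2\epsilon$, so the guarantee $O(\tau^{-1/2}\log\frac1\varepsilon)$ of \cite{nng} is arbitrarily poor.

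That example is easily solved with a long step. This suggests that the dependence on $q$ might be a weakness of the usual methods only. Can some first-order method solve all problems \eqref{prob} at a linear rate that depends on $\kappa$ alone?

We show that no deterministic method can, and we determine what is possible instead. For normalized problems with small $\tau$ and $\varepsilon$, the worst-case number $\mathcal N$ of gradient and proximal evaluations satisfies
\begin{equation}\label{main}
c\,\frac{\sqrt\kappa}{\log\kappa}\,\Gamma\log\frac1\varepsilon\ \le\ \mathcal N\ \le\ C\sqrt\kappa\,\Gamma\log\frac1\varepsilon,
\qquad \Gamma=\min\Big\{\log\frac1\tau,\ \log\frac1\varepsilon\Big\}.
\end{equation}
Thus the growth constant must enter every linear rate, but only through its logarithm. If $\kappa$ is fixed and large and $\tau$ is unrestricted, the best error that can be guaranteed after $N$ calls is $\exp(-\Theta(\sqrt N))$.

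Our main contribution is the lower bound. To our knowledge, the only lower bound previously available in terms of $\kappa$ is the classical $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ \cite{ny,nesterov}. We keep the resisting oracle of \cite{ny}, but we use independent two-dimensional blocks instead of a chain. The iterates are rational functions of the block parameters, and each proximal call contributes one pole in each of the two curvature parameters. We then find a scale that receives few poles. This last idea comes from Newman's lower bound for the rational approximation of $|x|$ \cite{newman}. A related product of two logarithms occurs in Zolotarev's problem and in the choice of ADI parameters \cite{wachspress,bt}. The new ingredient is a divisibility property of the iterates, which makes the factor $\sqrt\kappa$ multiply both logarithms.

The closest earlier work on the upper bound concerns linear programming. The rates of restarted primal-dual methods depend on the cost and the right-hand side \cite{ahll,hinder}. Cole, Hertrich, Tao and V\'egh \cite{chtv} made this dependence logarithmic by fixing variables. Their bound is cubic in the logarithm, cubic in a circuit imbalance measure, and polynomial in the dimensions. Our method uses only the oracle and never sees $E$ or $g$ separately. Its two nested scales are in the spirit of double scaling for network flows \cite{agot}.

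Section 2 defines the problem classes and the oracle. Section 3 proves the lower bound. Section 4 gives the method and completes the proof of \eqref{main}. Section 5 studies a linear term over a polytope. Auxiliary lemmas are collected in the Appendix.

\section{Notation and definitions}
Vector norms are Euclidean, $\|E\|$ is the spectral norm, and $\log$ is the natural logarithm. We write $d(x,\mathcal Y)$ for the distance from $x$ to $\mathcal Y$, $[x]^+_{\mathcal Y}$ for the projection, and $I_{\mathcal Y}$ for the indicator function. For $\sigma>0$, let
$$\prox_{\sigma h}(z)=\arg\min_x\big\{h(x)+\tfrac1{2\sigma}\|x-z\|^2\big\}.$$
In \eqref{prob}, $g$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $h$ is a proper convex function whose epigraph is a polyhedron. We put $f(x)=g(Ex)$. The solution set $\cX$ is assumed nonempty, and $\varphi^*$ is the optimal value. All constants hidden in $O(\cdot)$ are absolute.

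\subsection{Problem classes}
\begin{definition}\label{hoff}
A \emph{cell} of $h$ is a nonempty set of the form $\arg\min_x\{h(x)-\langle u,x\rangle\}$. A number $\theta>0$ is a \emph{Hoffman constant} of $(E,h)$ if every cell $\mathcal C$ satisfies
\begin{equation}\label{hb}
d\big(x,\{x'\in\mathcal C:Ex'=w\}\big)\le\theta\|Ex-w\|,\qquad\forall x\in\mathcal C,\ \forall w\in E\mathcal C.
\end{equation}
\end{definition}

\begin{remark}\label{faces}
There are finitely many cells and they are polyhedra, so $\theta$ exists by Hoffman's theorem \cite{hoffman}. If $h=q^Tx+I_Q$ with $Q=\{x:Ax\le\bar b\}$, the cells are the faces of $Q$. Then $\theta$ can be chosen to depend only on $E$ and $A$, and not on $q$ or $\bar b$. Similarly, for $h=\lambda\|x\|_1$ it does not depend on $\lambda>0$.
\end{remark}

\begin{definition}\label{class}
Let $\kappa\ge1$ and $0\le\tau\le\frac12$. The class $\cP(\kappa,\tau)$ consists of the problems \eqref{prob}, in any dimension, such that
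\begin{description}
\item[(a)] $L\|E\|^2\le1$, and $(E,h)$ has a Hoffman constant with $\theta^2/\mu\le\kappa$;
\item[(b)] $d(0,\cX)\le1$;
\item[(c)] $\varphi(x)-\varphi^*\ge\frac\tau2d^2(x,\cX)$ whenever $\varphi(x)\le\varphi^*+1$.
\end{description}
\end{definition}

\begin{remark}
The normalizations in (a) and (b) can be reached by scaling. Before scaling, the condition number is $\kappa=L\|E\|^2\theta^2/\mu$. Condition (c) is the property $eQG(\tau,1)$ of \cite{zhang}, and it is void for $\tau=0$. If $h=I_Q$, then (a) implies quadratic growth with constant $1/\kappa$ \cite{zhang,nng}.
\end{remark}

\subsection{First-order methods}
\begin{definition}\label{oracle}
An \emph{oracle call} takes a point $z$ and a number $\sigma>0$. It returns $f(z)$, $\nabla f(z)$, the point $\prox_{\sigma h}(z)$, and the value of $h$ at that point. A \emph{method} chooses each call, and its final output, as an arbitrary deterministic function of the dimension and the earlier answers. We denote by $\mathcal N(\kappa,\tau,\varepsilon)$ the least $N$ for which some method with $N$ calls outputs $\hat x$ with $\varphi(\hat x)-\varphi^*\le\varepsilon$ on every problem in $\cP(\kappa,\tau)$.
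\end{definition}

Two calls evaluate the proximal gradient mapping of \cite{zhang} with any step size. Memory and arithmetic are unrestricted, and no linear span assumption is made.

\section{Lower bound analysis}

\subsection{A rational approximation bound}
Let $\cS$ be the ring of real polynomials $P(a,b,p)$ in which, for every $l$, the coefficient of $p^l$ is divisible by $(a-b)^l$. Equivalently, $\cS=\RR[a,b,(a-b)p]$. Let $\cS_k$ consist of the elements of $\cS$ of degree at most $k$ in $a$ and at most $k$ in $b$. Given $\sigma_1,\sigma_2,\ldots\ge0$, put
$$\Pi_k(a)=\prod_{i=1}^k(1+\sigma_ia).$$
We shall see that a first-order method is forced to approximate
$$r^*(a,b,p)=\Big(1+\frac pa+\frac{1-p}b\Big)^{-1}$$
by a function $P/(\Pi_N(a)\Pi_N(b))$ with $P\in\cS_N$. The next theorem limits the accuracy of such approximations.

\begin{theorem}\label{approx}
Let $\kappa\ge1000$, $0<\tau\le\kappa^{-2}$, $N\ge1$ and $\delta=2/\kappa$. There is a finite set $\Omega\subset[\tau,1]^2\times[\delta,1-\delta]$ with $|\Omega|=O(N^4/\tau^2)$ such that, for all $\sigma_1,\dots,\sigma_N\ge0$ and all $P\in\cS_N$,
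\begin{equation}\label{apx}
\max_{(a,b,p)\in\Omega}\Big|\frac{P(a,b,p)}{\Pi_N(a)\Pi_N(b)}-r^*(a,b,p)\Big|
\ \ge\ \frac{\tau^2}{44}\exp\Big(-\frac{1100\,N\log\kappa}{\sqrt\kappa\,\log(1/\tau)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put
$$\Lambda=\log\frac1\delta,\qquad K=\Big\lfloor\frac{\log(1/\tau)}{2\Lambda}\Big\rfloor,\qquad
j=\Big\lceil\frac{16N}K+\log\frac8\tau\Big\rceil,\qquad \varepsilon_0=\frac\tau2e^{-12j\sqrt\delta}.$$
Since $\tau\le\delta^2$, we have $K\ge1$ and $K\ge\log(1/\tau)/(4\log\kappa)$. Since $\delta\le1/500$, we have $\Lambda>6$ and $12\sqrt\delta\le\min\{1,\Lambda/8\}$. It follows that
$$\varepsilon_0\ge\frac{\tau^2}{16e}\exp\big(-192N\sqrt\delta/K\big),$$
which is at least the right-hand side of \eqref{apx}. So it suffices to show that the maximum exceeds $\varepsilon_0$.

\emph{Step 1: the set $\Omega$.} The map $a(s)=(s+\tau)/(1+s)$ sends $[0,\infty)$ onto $[\tau,1)$. For $m=1,\dots,K$, let
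$$a_m=a(\delta^{2m}),\qquad b_m=a(\delta^{2m-1}).$$
As $\tau\le\delta^{2m}$, we have $a_m\le2\delta^{2m}$. Also $b_m\ge\delta^{2m-1}/2$, and hence $a_m\le4\delta b_m$.

Choose $\mathcal A\subset[\tau,1]$ with $O(N^3/\tau)$ elements so that it contains $a_1,\dots,a_K$ and every point of $[\tau,1]$ is within $\tau/(14N^3)$ of it. Put $p(\omega)=\frac12-(\frac12-\delta)\cos\omega$ and $p_k=p(\pi k/j)$, and set
$$\Omega=\mathcal A\times\{b_1,\dots,b_K\}\times\{p_0,\dots,p_{2j-1}\}.$$
Since $Kj=O(N\log^2\frac1\tau)=O(N/\tau)$, the size of $\Omega$ is as claimed.

\emph{Step 2: an alternating sum.} For a function $F$ of $p$, define
$$\ell(F)=\frac1{2j}\sum_{k=0}^{2j-1}(-1)^kF(p_k).$$
The same alternating average of $e^{\mathrm il\omega}$ over the points $\omega=\pi k/j$ equals $1$ if $l\equiv j\pmod{2j}$, and $0$ otherwise. In particular, $\ell$ annihilates all polynomials in $p$ of degree less than $j$.

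Fix $m$. At $(a,b)=(a_m,b_m)$, the function $1/r^*$ is affine and increasing in $p$. Its values $v_-$ at $p=\delta$ and $v_+$ at $p=1-\delta$ satisfy
$$v_-\le\frac\delta{a_m}+\frac2{b_m}\le\frac{9\delta}{a_m},\qquad\frac{1-\delta}{a_m}\le v_+\le\frac2{a_m}.$$
The Fourier series of the Poisson kernel gives
$$r^*(a_m,b_m,p(\omega))=\frac1{\sqrt{v_-v_+}}\sum_{l\in\mathbb Z}\gamma^{|l|}e^{\mathrm il\omega},
\qquad\gamma=\frac{1-\sqrt{v_-/v_+}}{1+\sqrt{v_-/v_+}}.$$
Here $\sqrt{v_-/v_+}\le4\sqrt\delta\le\frac12$, so $\gamma\ge e^{-12\sqrt\delta}$. All Fourier coefficients are positive. Keeping only $l=\pm j$, we get
\begin{equation}\label{target}
\ell\big(r^*(a_m,b_m,\cdot)\big)\ge\frac{2\gamma^j}{v_+}\ge a_m\gamma^j\ge2\varepsilon_0 .
\end{equation}

\emph{Step 3: a scale with few poles.} Suppose that the maximum in \eqref{apx} is at most $\varepsilon_0$. Define
$$R_m(a)=\frac{\ell\big(P(a,b_m,\cdot)\big)}{\Pi_N(a)\Pi_N(b_m)},\qquad m=1,\dots,K.$$
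The numerator has degree at most $N$ in $a$, and $R_m$ has three further properties.
\begin{itemize}
\item It vanishes to order at least $j$ at $a=b_m$. Indeed, only the powers $p^l$ with $l\ge j$ contribute to $\ell$, and $P\in\cS$.
\item It satisfies $R_m(a_m)\ge\varepsilon_0$, by \eqref{target}.
\item It satisfies $|R_m|\le4$ on $[\tau,1]$. Indeed, $0<r^*\le1$ gives $|R_m|\le2$ on $\mathcal A$, and Lemma \ref{grid} applies.
\end{itemize}
Substitute $a=a(s)$ and multiply the numerator and the denominator by $(1+s)^N$. This gives
$$\tfrac14R_m(a(s))=\frac{\widetilde P_m(s)}{\prod_{i=1}^N(s+s_i)},\qquad s_i=\frac{1+\sigma_i\tau}{1+\sigma_i}>0,\qquad\deg\widetilde P_m\le N.$$
The numbers $s_i$ do not depend on $m$, and $\widetilde P_m$ vanishes to order at least $j$ at $\delta^{2m-1}$. Take the index $m$ provided by Lemma \ref{poles}. Since $2N/K\le j/8$, we obtain
$$\frac\tau2\,\delta^{j/8}\le\varepsilon_0\le R_m(a_m)\le4\,\delta^{j/2-2N/K}\le4\,\delta^{3j/8}.$$
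Hence $j\Lambda/4\le\log(8/\tau)$. This contradicts $\Lambda>4$ and $j\ge\log(8/\tau)$.
\end{proof}

\subsection{The lower bound for first-order methods}
\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge1000$, $0<\tau\le\kappa^{-2}$ and $N\ge1$. For every method with $N$ calls, there is a problem in $\cP(\kappa,\tau)$ on which its output $\hat x$ satisfies
\begin{equation}\label{low}
\min\Big\{\varphi(\hat x)-\varphi^*,\ \frac12d^2(\hat x,\cX)\Big\}
\ \ge\ \frac{c_0\tau^7}{N^4}\exp\Big(-\frac{2200\,N\log\kappa}{\sqrt\kappa\,\log(1/\tau)}\Big).
\end{equation}
In this problem, $E$ is an orthogonal projection and $g(w)=\frac12\|w-\bar v\|^2$ with $E\bar v=\bar v$.
\end{theorem}

\begin{proof}
\emph{Step 1: a quadratic model.} Take $\Omega$ and $\delta$ from Theorem \ref{approx}. Put $n=2|\Omega|$ and $\beta=(2\kappa|\Omega|)^{-1/2}$. Split $\RR^n$ into two-dimensional blocks indexed by $(a,b,p)\in\Omega$. With $e_p=(\sqrt p,\sqrt{1-p})^T$, define block diagonal matrices $E_0,W$ and a vector $v$ by their blocks
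$$E_0:\ e_pe_p^T,\qquad W:\ \mathrm{diag}(a,b),\qquad v:\ \beta e_p .$$
Then $E_0$ is an orthogonal projection, $E_0v=v$, and $\tau I\preceq W\preceq I$. Let
$$f_0(x)=\tfrac12\|E_0x-v\|^2,\qquad h_0(x)=\tfrac12\langle Wx,x\rangle,\qquad\varphi_0=f_0+h_0 .$$
The minimizer $x^*$ of $\varphi_0$ has the blocks $\beta r^*\cdot(\sqrt p/a,\sqrt{1-p}/b)^T$. Hence $v-E_0x^*$ has the blocks $\beta r^*e_p$. Each coordinate of $x^*$ lies in $[0,\beta/\sqrt\delta]$, so $\|x^*\|^2\le\frac12$. Since $\varphi_0$ is quadratic,
\begin{equation}\label{gap}
\varphi_0(x)-\varphi_0(x^*)\ge\tfrac12\|E_0(x-x^*)\|^2+\tfrac\tau2\|x-x^*\|^2 .
\end{equation}

Every box $\mathcal C\subset\RR^n$ satisfies \eqref{hb} for $E_0$ with $\theta=\delta^{-1/2}$. It is enough to check this in one block. Let $x,x'\in\mathcal C$ and $\zeta=\langle e_p,x'-x\rangle$, and recall that both entries of $e_p$ are at least $\sqrt\delta$. If the entries of $x'-x$ do not have opposite signs, then $\|x'-x\|\le|\zeta|/\sqrt\delta$. Otherwise, move $x$ toward $x'$ only in the coordinate whose difference has the sign of $\zeta$, until $\langle e_p,x\rangle$ has changed by $\zeta$. This move stays in $\mathcal C$ and has length at most $|\zeta|/\sqrt\delta$.

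\emph{Step 2: hiding the coordinates.} Run the method in dimension $n'=n+N+1$. Following \cite{ny}, we build subspaces $\{0\}=\cU_0\subset\cU_1\subset\cdots$ of $\RR^n$ and extend a linear isometry $O$ into $\RR^{n'}$ along them. When the $k$-th call $(z_k,\sigma_k)$ arrives, define $x_k\in\cU_{k-1}$ by $Ox_k=[z_k]^+_{O\cU_{k-1}}$. Put
$$y_k=\prox_{\sigma_kh_0}(x_k)=(I+\sigma_kW)^{-1}x_k,\qquad\cU_k=\cU_{k-1}+\mathrm{span}\{E_0x_k-v,\ y_k\}.$$
Extend $O$ to $\cU_k$ so that the image of $\cU_k\cap\cU_{k-1}^\perp$ is orthogonal to $z_1,\dots,z_k$. Answer with
$$f_0(x_k),\qquad O(E_0x_k-v),\qquad Oy_k,\qquad h_0(y_k).$$
Treat the output as $z_{N+1}=\hat x$ and define $x_{N+1}\in\cU_N$ in the same way. Finally, extend $O$ to $\RR^n$ so that $O\cU_N^\perp$ is orthogonal to $z_1,\dots,z_{N+1}$. The dimension $n'$ leaves room for all these extensions. By construction, $O^Tz_k=x_k$ for $k\le N+1$.

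\emph{Step 3: making the problem polyhedral.} For each coordinate $i$, take as nodes the $i$-th coordinates of $0,x^*,y_1,\dots,y_N$. Let $\tilde h_i$ be the piecewise linear interpolant of $\frac12W_{ii}\xi^2$ at these nodes, and let it be $+\infty$ outside their convex hull. Then $\tilde h(x)=\sum_i\tilde h_i(x^{(i)})$ is convex and polyhedral, where $x^{(i)}$ is the $i$-th coordinate of $x$. Moreover, $\tilde h\ge h_0$, with equality at $x^*$ and at every $y_k$. Consequently $y_k=\prox_{\sigma_k\tilde h}(x_k)$. For the same reason, $x^*$ minimizes $f_0+\tilde h$, and \eqref{gap} also holds for this function.

Define a problem on $\RR^{n'}$ by
$$E=OE_0O^T,\qquad g(w)=\tfrac12\|w-Ov\|^2,\qquad h(z)=\tilde h(O^Tz)+I_{\range O}(z).$$
Here $f(z)=f_0(O^Tz)$ and $\prox_{\sigma h}(z)=O\prox_{\sigma\tilde h}(O^Tz)$, so its oracle gives exactly the answers of Step 2. We have $\mu=L=\|E\|=1$ and $\cX=\{Ox^*\}$. The cells of $h$ are images of boxes under $O$, so we can take $\theta^2=1/\delta=\kappa/2$. Thus the problem belongs to $\cP(\kappa,\tau)$. By \eqref{gap} and $O^T\hat x=x_{N+1}$,
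\begin{equation}\label{red}
\min\big\{\varphi(\hat x)-\varphi^*,\ \tfrac12d^2(\hat x,\cX)\big\}\ge\tfrac12\|E_0(x_{N+1}-x^*)\|^2 .
\end{equation}

\emph{Step 4: the form of the iterates.} Let $\cV_k\subset\RR^n$ be the linear space of vectors whose blocks are
$$\frac{\big(\sqrt p\,P_1(a,b,p),\ \sqrt{1-p}\,P_2(a,b,p)\big)^T}{\Pi_k(a)\Pi_k(b)},\qquad(a,b,p)\in\Omega,$$
for some $P_1,P_2\in\cS_k$ with $P_1-P_2\in(a-b)\cS$. Clearly $v\in\cV_0$ and $\cV_{k-1}\subset\cV_k$.

The matrix $E_0$ replaces both $P_1$ and $P_2$ by $P_2+p(P_1-P_2)$. This polynomial is in $\cS_k$, because $(a-b)p\in\cS$. Hence $E_0\cV_k\subset\cV_k$.

The matrix $(I+\sigma_kW)^{-1}$ sends the element of $\cV_{k-1}$ with numerators $P_1,P_2$ to the vector with numerators $(1+\sigma_kb)P_1$ and $(1+\sigma_ka)P_2$ over $\Pi_k(a)\Pi_k(b)$. The difference of these numerators is
$$(1+\sigma_kb)(P_1-P_2)-\sigma_k(a-b)P_2\in(a-b)\cS .$$
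Hence $(I+\sigma_kW)^{-1}\cV_{k-1}\subset\cV_k$.

By induction $\cU_k\subset\cV_k$, and so $x_{N+1}\in\cV_N$. Therefore $v-E_0x_{N+1}$ has the blocks $\beta re_p$, where $r=P/(\Pi_N(a)\Pi_N(b))$ for some $P\in\cS_N$. The right-hand side of \eqref{red} equals
$$\frac{\beta^2}2\sum_\Omega(r-r^*)^2\ge\frac1{4\kappa|\Omega|}\max_\Omega(r-r^*)^2 .$$
Theorem \ref{approx} and $\kappa\le1/\tau$ now give \eqref{low}.
\end{proof}

\begin{remark}
In the hard problem, $\bar v=-\nabla f(0)$, $Ez=E^Tz=\nabla f(z)-\nabla f(0)$, and $\prox_{\sigma f}(z)=z-\frac\sigma{1+\sigma}\nabla f(z)$. So the bound also covers methods that multiply by $E$ and $E^T$ or use the proximal mappings of $f$, $g$ and $g^*$. Examples are Douglas--Rachford splitting, ADMM and primal-dual hybrid gradient methods, with any deterministic rules for scalar step sizes, restarts and extrapolation.
\end{remark}

\section{Convergence analysis}
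We now construct a method that nearly attains the lower bound. It solves auxiliary problems in which the curvature of $f$ is multiplied by a factor $t\le1$, so that steps of length about $1/t$ are safe. Each auxiliary problem is solved only roughly. Its residual is then absorbed into the linear term, which makes the computed point an exact solution of a nearby problem. Hoffman's bound applies to such exact solutions whatever the linear term is.

Given $x_0$ and $\kappa$, the method fills a triangular table of triples $(x_{ik},s_{ik},u_{ik})$. Here $s_{ik}$ is a gradient estimate and $u_{ik}$ is the accumulated residual. Round $k=0,1,2,\dots$ computes the entries $i=\lceil k/2\rceil,\dots,1,0$, in this order, as follows.
\begin{enumerate}
\item Take the warm start $(x_A,u_A)=(x_{i+1,k},u_{i+1,k})$. If $i=\lceil k/2\rceil$, take $(x_A,u_A)=(x_0,0)$ instead.
\item Take as anchor $(x_B,s_B,u_B)$ the entry $(\max\{i-1,0\},k-1)$. If $k=0$, take $x_B=x_0$ and $s_B=\nabla f(x_0)$ instead.
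\item With $t=8^{-i}$, let
$$F(x)=t\big(f(x)-\langle\nabla f(x_B),x\rangle\big)+\langle s_B-u_A,x\rangle+h(x).$$
Use Lemma \ref{inner}, started at $x_A$, to find $x_{ik}$ and $e\in\partial F(x_{ik})$ with
\begin{equation}\label{in}
\|e\|\le\frac t{100\kappa}\,d(x_A,\arg\min F),\qquad\|x_{ik}-x_A\|\le2\,d(x_A,\arg\min F).
\end{equation}
\item Set $s_{ik}=s_B+t(\nabla f(x_{ik})-\nabla f(x_B))$ and $u_{ik}=u_A+e$.
\end{enumerate}
Under condition (a), the smooth part of $F$ has a $t$-Lipschitz gradient. Each entry therefore takes a predetermined number $O(\sqrt\kappa)$ of calls.

\begin{theorem}\label{upper}
Suppose that \eqref{prob} satisfies condition (a) of Definition \ref{class}, and let $D=d(x_0,\cX)$. Then the method is well defined, rounds $0,\dots,k$ take $O(\sqrt\kappa\,(k+1)^2)$ calls, and
$$u_{0k}\in\partial\varphi(x_{0k}),\qquad\|u_{0k}\|\le\frac D\kappa2^{-k},\qquad\varphi(x_{0k})-\varphi^*\le\frac{300D^2}\kappa2^{-k}.$$
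\end{theorem}

\begin{proof}
We use the terminology of Lemma \ref{sens}. Let $x^*=[x_0]^+_\cX$ and $w^*=Ex^*$. Since $0\in\partial h(x^*)+\range E^T$, we have $0\in\cD$, and $x^*$ is $0$-optimal. Put
$$\alpha_{ik}=\frac D\kappa2^{-i-k},\qquad\rho_{ik}=8^i\kappa\,\alpha_{ik}=D\,4^i2^{-k}.$$
We prove the following statements for the entries in the order in which they are computed:
\begin{subequations}
\begin{align}
&s_{ik}\in\range E^T,\qquad u_{ik}-s_{ik}\in\partial h(x_{ik}),\qquad s_{0k}=\nabla f(x_{0k}),\label{i1}\\
&\|u_{ik}\|\le\alpha_{ik},\label{i2}\\
&\theta\|Ex_{ik}-w^*\|\le10\rho_{ik},\qquad\theta\|Ex_{0k}-w^*\|\le\rho_{0k}.\label{i3}
\end{align}
\end{subequations}
Statement \eqref{i1} follows directly from the update formulas. It shows that $u_{ik}\in\cD$, that $x_{ik}$ is $u_{ik}$-optimal, and that $u_{0k}\in\partial\varphi(x_{0k})$. By Lemma \ref{sens}(iii) with $\psi=g$, the last inclusion gives $\theta\|Ex_{0k}-w^*\|\le\kappa\|u_{0k}\|$. So for $i=0$, \eqref{i3} follows from \eqref{i2}.

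For $k=0$ we have $F=\varphi$, and \eqref{in} gives \eqref{i2}. Now let $k\ge1$, and write $\alpha=\alpha_{ik}$ and $\rho=\rho_{ik}=\kappa\alpha/t$. The induction hypothesis yields
$$\|u_A\|\le\alpha/2,\qquad\|u_B\|\le4\alpha,\qquad\theta\|Ex_B-w^*\|\le5\rho .$$
For the last bound, we used $\rho_{i-1,k-1}=\rho/2$ when $i\ge1$, and the second part of \eqref{i3} when $i=0$. Write $s_B=E^Ty_B$ and
$$\psi(w)=t\big(g(w)-\langle\nabla g(Ex_B),w\rangle\big)+\langle y_B,w\rangle .$$
This function is $t\mu$-strongly convex. Put $F_u(x)=\psi(Ex)+h(x)-\langle u,x\rangle$. Then $F=F_{u_A}$, and $x_B$ minimizes $F_{u_B}$ by \eqref{i1}. By Lemma \ref{sens}(iii), $\arg\min F$ is the nonempty set of $u_A$-optimal points with $Ex=\hat w$, where
$$\theta\|\hat w-w^*\|\le\theta\|Ex_B-w^*\|+\frac\kappa t\|u_A-u_B\|\le10\rho .$$

If $i<\lceil k/2\rceil$, then $x_A$ is $u_A$-optimal and $\theta\|Ex_A-w^*\|\le40\rho$. Lemma \ref{sens}(i) gives
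\begin{equation}\label{dist}
d(x_A,\arg\min F)\le50\rho .
\end{equation}
If $i=\lceil k/2\rceil$, then $u_A=0$ and $\rho\in\{D,2D\}$. Applying Lemma \ref{sens}(i) at $x^*$ bounds the distance by $D+10\rho$, so \eqref{dist} holds again.

Now \eqref{in} gives $\|e\|\le t\rho/(2\kappa)=\alpha/2$, which proves \eqref{i2}. Since $x_{ik}$ minimizes $F_{u_{ik}}$, Lemma \ref{sens}(iii) also gives
$$\theta\|Ex_{ik}-w^*\|\le5\rho+\frac\kappa t\|u_{ik}-u_B\|\le10\rho .$$
This completes the induction.

Finally, \eqref{in} and \eqref{dist} imply
$$\|x_{0k}-x^*\|\le D+100\sum_{i=0}^{\lceil k/2\rceil}\rho_{ik}\le D+\tfrac{800}3D\le300D.$$
The bound on the objective follows from $\varphi(x_{0k})-\varphi^*\le\langle u_{0k},x_{0k}-x^*\rangle$.
\end{proof}

Combining the two sides gives the complexity of the class.

\begin{theorem}\label{complexity}
There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\ge1$, $0\le\tau\le\frac12$, $0<\varepsilon\le\frac12$, and $\Gamma=\min\{\log\frac1\tau,\log\frac1\varepsilon\}$. Then
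$$\mathcal N(\kappa,\tau,\varepsilon)\le C\sqrt\kappa\,\Gamma\log\frac1\varepsilon .$$
If in addition $\kappa\ge1000$ and $\max\{\tau,\varepsilon\}\le\kappa^{-C}$, then
$$\mathcal N(\kappa,\tau,\varepsilon)\ge c\,\frac{\sqrt\kappa}{\log\kappa}\,\Gamma\log\frac1\varepsilon .$$
In particular, for each fixed $\kappa\ge1000$, the complexity $\mathcal N(\kappa,0,\varepsilon)$ has the exact order $\log^2\frac1\varepsilon$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
If $\varepsilon\ge\tau$, apply Theorem \ref{upper} with $x_0=0$ and $k=\lceil\log_2(300/\varepsilon)\rceil$. If $\varepsilon<\tau$, put $k=\lceil2\log_2(600/\tau)\rceil$ and restart the method from $x_{0k}$ after round $k$. A run started at distance $D\le1$ from $\cX$ ends with a gap of at most $300\cdot2^{-k}D^2\le1$. By condition (c), both the gap and the new squared distance are then at most $2^{-k/2}D^2$. So $\lceil\frac2k\log_2\frac1\varepsilon\rceil$ runs suffice. Each takes $O(\sqrt\kappa\,k^2)$ calls, and the upper bound follows.

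For the lower bound, let $C\ge40$ and $\tau'=\max\{\tau,\varepsilon^{1/20}\}$. Then $\tau'\le\kappa^{-2}$, $\cP(\kappa,\tau')\subset\cP(\kappa,\tau)$, and $\log\frac1{\tau'}\ge\Gamma/20$. Put $c=1/176000$, and let $N$ be the integer part of the claimed bound. We have $N\ge1$ if $C$ is large. The exponential factor in \eqref{low}, taken with $\tau'$, is at least $\varepsilon^{1/4}$. Also $(\tau')^7\ge\varepsilon^{7/20}$ and $N^4\le\kappa^2\log^8\frac1\varepsilon\le\varepsilon^{-1/20}\log^8\frac1\varepsilon$. By Theorem \ref{lower}, every method with $N$ calls has a worst-case gap of at least $c_0\,\varepsilon^{13/20}/\log^8\frac1\varepsilon$. This exceeds $\varepsilon$ if $C$ is large enough.
\end{proof}

\begin{remark}
An entry $(i,k)$ depends only on entries with a smaller value of $2k-i$. Hence $k$ rounds can be executed in $O(\sqrt\kappa\,k)$ batches of $O(k)$ simultaneous calls. The second logarithm therefore cannot be detected by any argument that applies equally to batches, as the usual chain constructions \cite{nesterov} do.
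\end{remark}

\section{A case study: a linear term over a polytope}
We return to the problem discussed at the end of \cite{zhang}:
\begin{equation}\label{cp}
\Min_x\ g(Ex)+q^Tx\quad\text{subject to}\quad x\in Q,
\end{equation}
where $Q$ is a polyhedron. This is \eqref{prob} with $h=q^Tx+I_Q$. By Remark \ref{faces}, $\kappa$ does not depend on $q$. In this section a method may be told $q$, and a call at $z$ returns $f(z)$, $\nabla f(z)$ and $[z]^+_Q$.

Theorem \ref{upper} applies to \eqref{cp} for every $q$, without any compactness or sublevel set assumption. The method does not need to know $q$ separately from the gradient of the objective. Indeed, moving $q^Tx$ from $h$ to $f$ shifts every $s_{ik}$ by $q$ and leaves every function $F$ unchanged.

For the converse we need one restriction. Call a method with $N$ calls \emph{bounded} if, in each dimension, the projections it receives are bounded uniformly over all problems \eqref{cp} in $\cP(\kappa,0)$. The bound may depend in any way on $N$, $\kappa$ and the dimension. The projected gradient method and its accelerated and restarted variants are bounded. So is the method of Section 4: its inner iterates arise from fixed affine combinations and from a nonexpansive map that fixes the inner minimizer, and \eqref{dist} controls the initial distances.

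\begin{theorem}\label{polytope}
Let $\kappa\ge1000$, $0<\tau\le\kappa^{-2}$ and $N\ge1$. For every bounded method with $N$ calls, there is a problem \eqref{cp} in $\cP(\kappa,\tau/3)$ on which \eqref{low} holds. In this problem, $Q$ is a polytope and $g(w)=\frac12\|w-\bar v\|^2$. Consequently, Theorem \ref{complexity} also holds for bounded methods on the problems \eqref{cp}.
\end{theorem}

\begin{proof}
We use the objects from the proof of Theorem \ref{lower} and add one coordinate $t$. Let $B\ge2$ be strictly larger than the bound of the method in dimension $n'+1$, and put $\eta=1/(nB)$. The objective will be $f_0(O^Tz)+t/\eta$, so $q=(0,1/\eta)$. Let
$$Q_0=\{(x,t):\|x\|_\infty\le B,\ \eta h_0(x)\le t\le B\}.$$
Repeat Step 2 with one change: for the call $(z_k,t_k)$, put $(y_k,t_k')=[(x_k,t_k)]^+_{Q_0}$ and report the projection $(Oy_k,t_k')$. Define $\tilde h$ as in Step 3, with the additional nodes $\pm B$, and set
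$$Q=\{(Ox,t):\|x\|_\infty\le B,\ \eta\tilde h(x)\le t\le B\}.$$
This polytope lies in the image of $Q_0$ and contains all the reported projections. Hence these are also the true projections onto $Q$.

We check that the problem belongs to $\cP(\kappa,\tau/3)$. On the cube $\|x\|_\infty\le B$, the function $\eta\tilde h$ is $1$-Lipschitz, vanishes at $0$, and takes values in $[0,B/2]$. The unique solution is $(Ox^*,\eta h_0(x^*))$, and its norm is at most $\sqrt2\|x^*\|\le1$.

Up to the isometry $O$, each face of $Q$ is of one of three kinds: the graph of $\eta\tilde h$ over a cell of $\tilde h$, a face of the cube placed at height $B$, or the whole part of $Q$ above a face of the cube. In each case $x$ ranges over a box, and a move of $x$ can be followed within the face by a move of $t$ that is no longer. By Step 1, we can take $\theta^2=2/\delta=\kappa$.

For $(Ox,t)\in Q$, put $\xi=t-\eta\tilde h(x)\in[0,1/\eta]$. By \eqref{gap}, the objective gap at this point is at least
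$$\xi^2+\tfrac12\|E_0(x-x^*)\|^2+\tfrac\tau2\|x-x^*\|^2 .$$
Its squared distance to the solution is at most $3\|x-x^*\|^2+2\xi^2$. This proves quadratic growth with constant $\tau/3$, and it also gives \eqref{red}.

Since the method is bounded, $\|(y_k,t'_k)\|<B$ for all $k$. So the constraints involving $B$ are inactive in the projections onto $Q_0$. The optimality conditions then give $y_k=(I+\sigma_kW)^{-1}x_k$ for some $\sigma_k\ge0$. Step 4 applies without change and proves \eqref{low}. For the last assertion, repeat the proof of Theorem \ref{complexity} with $\tau'=\max\{3\tau,\varepsilon^{1/20}\}$.
\end{proof}

\begin{remark}
For $q=0$, the growth bound of \cite{zhang,nng} gives the complexity $O(\sqrt\kappa\log\frac1\varepsilon)$. For fixed $\kappa\ge1000$ and bounded methods, Theorem \ref{polytope} shows that allowing a linear term multiplies the order of complexity by exactly $\log\frac1\varepsilon$. Assuming that $Q$ is compact, as in \cite{bs}, does not by itself remove this factor.
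\end{remark}

\begin{remark}
Three questions remain open: whether the factor $\log\kappa$ between the two bounds can be closed, whether the lower bound holds for randomized methods, and whether boundedness can be dropped from Theorem \ref{polytope}. Theorem \ref{lower} needs no boundedness assumption. Like all oracle bounds, ours do not apply to algorithms that read the data coordinate by coordinate, such as the one in \cite{chtv}.
\end{remark}

\section{Appendix}

\begin{lemma}\label{grid}
Let $0<\tau\le\frac12$, and let $R=P/\Pi_N$ for a real polynomial $P$ of degree at most $N$. If every point of $[\tau,1]$ is within $\tau/(14N^3)$ of a finite set $\mathcal A\subset[\tau,1]$, then $\max_{[\tau,1]}|R|\le2\max_{\mathcal A}|R|$.
\end{lemma}
\begin{proof}
Let $M=\max_{[\tau,1]}|R|$. On $[\tau,1]$ we have $0\le\Pi_N'/\Pi_N\le N/\tau$. So $\Pi_N$ varies by a factor of at most $e$ on any subinterval $J$ of length $\tau/N$. Markov's inequality \cite{be} states that $\max_J|P'|\le(2N^2/|J|)\max_J|P|$. It follows that
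$$|R'|\le(2eN^3+N)M/\tau\le7N^3M/\tau$$
on $[\tau,1]$. Therefore $M\le\max_{\mathcal A}|R|+M/2$.
\end{proof}

The next lemma says that $N$ poles cannot serve $K$ well separated scales with much more than $N/K$ poles each.

\begin{lemma}\label{poles}
Let $0<\delta\le1/500$, let $s_1,\dots,s_N>0$, and let $K,j\ge1$ be integers. Put $\pi(s)=\prod_i(s+s_i)$. There is an index $m\in\{1,\dots,K\}$ with the following property. If a polynomial $P$ of degree at most $N$ satisfies $|P|\le\pi$ on $[0,\infty)$ and vanishes to order at least $j$ at $\delta^{2m-1}$, then
$$|P(\delta^{2m})|\le\delta^{\,j/2-2N/K}\,\pi(\delta^{2m}).$$
\end{lemma}
\begin{proof}
Put $\Lambda=\log\frac1\delta$ and $\Phi_m=2\sum_i\log(\delta^m+\sqrt{s_i})$. Define
$$\Delta_m=\tfrac12(\Phi_{m-1}-2\Phi_m+\Phi_{m+1})+\big(\Phi_m-\log\pi(\delta^{2m})\big).$$
We have $0\le\Phi_m-\Phi_{m+1}\le2N\Lambda$. So the first terms telescope, and their sum over $m=1,\dots,K$ is at most $N\Lambda$. For the second terms, use
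$$\log\frac{(x+y)^2}{x^2+y^2}\le2\min\Big\{\frac xy,\frac yx\Big\}$$
with $x=\delta^m$ and $y=\sqrt{s_i}$. For each $i$, the sum over $m$ is bounded by two geometric series, and hence by $4/(1-\delta)\le\Lambda$. Thus $\sum_m\Delta_m\le2N\Lambda$. Choose $m$ with $\Delta_m\le2N\Lambda/K$.

Let $P$ be as in the statement. The function $P(-z^2)/\prod_i(z+\sqrt{s_i})^2$ is analytic in the half-plane $\mathrm{Re}\,z\ge0$ and has a finite limit at infinity. On the imaginary axis its modulus is at most $1$. By the maximum principle,
\begin{equation}\label{growth}
|P(s)|\le\prod_i\big(\sqrt{|s|}+\sqrt{s_i}\big)^2,\qquad\forall s\in\mathbb C.
\end{equation}
Write $\bar s=\delta^{2m-1}$ and $P(s)=(s-\bar s)^jP_1(s)$, and let $M(r)=\max_{|s|=r}|P_1(s)|$. By \eqref{growth},
$$M(\delta^{2m+2})\le\frac{e^{\Phi_{m+1}}}{\bar s^j(1-\delta)^j},\qquad
M(\delta^{2m-2})\le\frac{\delta^je^{\Phi_{m-1}}}{\bar s^j(1-\delta)^j}.$$
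Hadamard's three-circle theorem gives $M(\delta^{2m})^2\le M(\delta^{2m+2})M(\delta^{2m-2})$. Since $|\delta^{2m}-\bar s|=\bar s(1-\delta)$, we conclude that
$$|P(\delta^{2m})|\le\delta^{j/2}e^{(\Phi_{m-1}+\Phi_{m+1})/2}=\delta^{j/2}e^{\Delta_m}\pi(\delta^{2m}).$$
The choice of $m$ gives the claim.
\end{proof}

Let $\cD=\dom h^*+\range E^T$, where $h^*$ is the conjugate of $h$. This set is convex. For $u\in\cD$, put
$$V_u(w)=\inf\{h(x)-\langle u,x\rangle:Ex=w\}.$$
This function has an affine minorant. It is therefore a proper polyhedral convex function with domain $E(\dom h)$, and the infimum is attained on that domain \cite[Corollary 19.3.1]{rock}. Call $x\in\dom h$ \emph{$u$-optimal} if it attains $V_u(Ex)$. If $u\in\partial h(x)+\range E^T$, then $u\in\cD$ and $x$ is $u$-optimal. Part (i) below is the classical Lipschitz dependence of the solutions of a linear program on its right-hand side \cite{ms}. We include the proof to identify the constant.

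\begin{lemma}\label{sens}
Let $\theta$ be a Hoffman constant of $(E,h)$, and let $u,u'\in\cD$.
\begin{description}
\item[(i)] If $x$ is $u$-optimal and $w\in E(\dom h)$, there is a $u$-optimal $x'$ with $Ex'=w$ and $\|x'-x\|\le\theta\|w-Ex\|$.
\item[(ii)] The function $V_u-V_{u'}$ is $\theta\|u-u'\|$-Lipschitz on $E(\dom h)$.
\item[(iii)] Let $\psi$ be finite and $\nu$-strongly convex. The minimizers of $\psi(Ex)+h(x)-\langle u,x\rangle$ are the $u$-optimal points with $Ex=w(u)$, for a single $w(u)\in E(\dom h)$. Moreover, $\|w(u)-w(u')\|\le\theta\|u-u'\|/\nu$.
\end{description}
\end{lemma}
\begin{proof}
(i) On its domain, $V_u$ is the maximum of finitely many affine functions. Split the segment from $Ex$ to $w$ into finitely many closed pieces, on each of which one of these functions is active. Consider one piece, and let $y$ be the slope of its active function. Every point $\tilde w$ of the piece minimizes $V_u-\langle y,\cdot\rangle$. Hence the $u$-optimal points with image $\tilde w$ are exactly the points with image $\tilde w$ in the cell $\arg\min\{h-\langle u+E^Ty,\cdot\rangle\}$. Apply \eqref{hb} on each piece in turn and add the lengths.

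(ii) Fix $w,w'\in E(\dom h)$ and put $u_\lambda=u+\lambda(u'-u)$. The function $\lambda\mapsto V_{u_\lambda}(w)$ is concave, continuous and piecewise linear on $[0,1]$. Where it is differentiable, its derivative is $-\langle u'-u,x\rangle$ for every $u_\lambda$-optimal $x$ with $Ex=w$. The same holds for $w'$. By (i), the two derivatives differ by at most $\theta\|u-u'\|\|w-w'\|$. Integrate over $\lambda$.

(iii) The point $w(u)$ is the unique minimizer of $\psi+V_u$. Write $w=w(u)$ and $w'=w(u')$. Adding the strong convexity inequalities at these two minimizers gives
$$\nu\|w-w'\|^2\le(V_u-V_{u'})(w')-(V_u-V_{u'})(w).$$
Now apply (ii).
\end{proof}

In the last two lemmas, $F=f_1+h$ has a minimizer, $f_1$ is convex with an $L_1$-Lipschitz gradient, and $d_0=d(x_A,\arg\min F)$. The proximal gradient mapping is
$$G(z)=L_1(z-z^+),\qquad z^+=\prox_{h/L_1}\big(z-\nabla f_1(z)/L_1\big).$$

\begin{lemma}[Lee, Park and Ryu \cite{lpr}]\label{fistag}
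There is an absolute constant $C_0$ such that $T$ steps of FISTA from $x_A$, followed by $T$ steps of FISTA-G, produce a point $z$ with $\|G(z)\|\le C_0L_1d_0/T^2$. Each step consists of one evaluation of $z\mapsto z^+$ and an affine combination with predetermined coefficients.
\end{lemma}

\begin{lemma}\label{inner}
Let $0<\gamma\le1$. With $O(\gamma^{-1/2})$ gradient and proximal evaluations, and without knowing $d_0$, one can compute $x$ and $e\in\partial F(x)$ with $\|e\|\le\gamma L_1d_0$ and $\|x-x_A\|\le2d_0$.
\end{lemma}
\begin{proof}
In Lemma \ref{fistag}, the vector $G(z)+\nabla f_1(z^+)-\nabla f_1(z)$ belongs to $\partial F(z^+)$ and has norm at most $2\|G(z)\|$. Apply this to $F_\lambda=F+\frac\lambda2\|\cdot-x_A\|^2$ with $\lambda=\gamma L_1/3$. The minimizer $x_\lambda$ of $F_\lambda$ satisfies $\|x_\lambda-x_A\|\le d_0$. So $O(\gamma^{-1/2})$ evaluations give $x$ and $e'\in\partial F_\lambda(x)$ with $\|e'\|\le\lambda d_0$. Strong convexity yields $\|x-x_\lambda\|\le d_0$, and hence $\|x-x_A\|\le2d_0$. Finally, $e=e'-\lambda(x-x_A)$ belongs to $\partial F(x)$, and $\|e\|\le3\lambda d_0$.
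\end{proof}

\end{document}
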